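\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Lr}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\su}{\overline\sigma}
\newcommand{\sd}{\underline\sigma}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1:}}

\title{Shortest Honest Confidence Intervals for Data-Dependent Causal Effects in a Single Time-Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed over time, that treatment is randomized at each time point with known probabilities, and that the target is the average over time of the context-specific causal effects. Wald intervals for this data-dependent parameter rest on the condition that the conditional variance of a martingale stabilizes. We determine the cost of dropping that condition. Every stationary, sufficiently mixing time-series with a continuous covariate is indistinguishable from others under which an efficient estimator is not asymptotically normal. The possible limits of its standardized error are exactly the terminal laws of continuous martingales with volatility between $r$ and $1$. Here $r<1$ is a normalized Wasserstein distance between the laws of the efficient influence curve in the two treatment arms. The error of a one-sided Wald bound can therefore be multiplied, undetectably, by $2/(1+r)$. We characterize the smallest asymptotic length of an interval that is valid under randomization alone, and we construct one interval that attains it at all these time-series. This length always exceeds the Wald length. For $r=0$ and $95\%$ coverage, a fixed critical value must be raised from $1.96$ to $2.24$, whereas the optimal interval is randomized and has mean half-length between $2.02$ and $2.063$ standard errors.
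\end{abstract}

\section{Introduction}
\subsection{Motivation}

Van der Laan and Malenica \cite{vdlm} sought causal effects that admit valid inference from a single sequentially randomized time-series without further assumptions. They proposed to average over time the effect of the current treatment given the current context. The error of their targeted maximum likelihood estimator (TMLE) is asymptotically a martingale, even when the outcome regression is misspecified. One assumption on the dynamics remains: the average conditional variance of this martingale must converge to a constant (condition C4 of their Theorem 1). Their model leaves the evolution of the covariates unrestricted, so it does not imply this condition.

One might hope that the condition is harmless. The usual variance estimator errs upwards, and one can check whether it is stable over time. The following example shows that neither fact is enough.

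Let the treatment $A_t$ be a fair coin and let the outcome $Y_t$ be binary. With working regression $1/2$, the estimator of the average effect is the mean of $D_t=(2A_t-1)(2Y_t-1)$. The unit has two states. In the first, $Y_t$ is an independent fair coin and the effect is zero. In the second, a fair sign $\zeta_t$ in the context decides whether $Y_t=A_t$ or $Y_t=1-A_t$. The effect is then $\zeta_t$, and $D_t=\zeta_t$ estimates it without error. Let the unit enter the second state, for good, once the accumulated error exceeds $1.96\sqrt N$ in absolute value. The pairs $(A_t,Y_t)$ are i.i.d., and $D_t^2=1$ at all times. Yet the $95\%$ Wald interval misses its target with limiting probability $P(\max_{u\le1}|B_u|\ge1.96)\approx0.10$, where $B$ is a Brownian motion.

This raises three questions. Could a better regression or a better diagnostic remove the problem? Which feature of the data determines its size? How short can an interval be if randomization is all that one assumes? We answer these questions for single time-point interventions.

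\subsection{Brief review of relevant literature}

Central limit theorems for history-dependent effects are given in \cite{vdlm,bs,mbv}. Studentization accommodates a random limiting variance when a stable martingale central limit theorem applies \cite{hh}; see \cite{saco} for a recent treatment of adaptive experiments. When all time points share one target, the variance can be stabilized by weighting \cite{lvdl,hadad}. For an average of varying effects, weighting changes the target. Asymptotic confidence sequences \cite{ws} and confidence horizons \cite{mws} do cover running averages, and they provide the stronger guarantee of coverage at many times. We ask for the shortest interval at one sample size fixed in advance.

The closest work is that of Peng and Zhou \cite{pz}. They consider an experimenter who steers the variance of observations with a common mean within a given range. They express the resulting size of the usual tests through Peng's $G$-normal distribution \cite{peng,dns}, and the tail formula (\ref{tail}) below is taken from that literature. In our problem no range is given. We derive it from the law of the data, show that steering within it is invisible, and optimize over all intervals. The lower end of the range is a Fr\'echet--Hoeffding variance bound of the kind used by Aronow, Green and Lee \cite{agl}. In their setting, conservative inference needs only the upper bound. Here both ends matter.

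Our lower bound hides information in a continuous covariate, following the idea of Robins and Ritov \cite{rr}. Our explicit critical value combines the randomized Markov inequality of Ramdas and Manole \cite{rm} with hinge functions, as used by Bentkus \cite{bentkus}. To our knowledge, the identification of the possible limit laws, the optimal length and its attainment are new.

\subsection{Overview of the article}

Section \ref{s2} formulates the statistical problem and its limit. Section \ref{s3} defines the confidence interval and establishes its coverage and length. Section \ref{s4} identifies the undetectable limit laws and proves the matching lower bound. Section \ref{s5} gives explicit critical values and examples. Section \ref{s6} is a discussion.

\section{Honest inference for averages of context-specific effects}\label{s2}

\subsection{Statistical estimation problem}

\head{Data}
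We observe $O_t=(A_t,Y_t,W_t)\in\{0,1\}\times[0,1]\times[0,1]^d$ for $1-m\le t\le N$, where $d,m\ge1$ are fixed. The treatment $A_t$, outcome $Y_t$ and covariate $W_t$ occur in this order. Let $\F_t$ be generated by the data up to time $t$. The context is $C_t=(O_{t-m},\dots,O_{t-1})$, with values in a compact set $\mathcal C$.

\head{Statistical model}
The model $\M$ contains every law for which
\[
P(A_t=a\mid\F_{t-1})=g_a(C_t),\qquad a=0,1,
\]
where $g_0,g_1\ge\delta>0$ are known measurable functions. The submodel $\M_0$ requires in addition that, given the past, $Y_t$ is drawn from a kernel $q_y(\cdot\mid C_t,A_t)$ and $W_t$ from a Lebesgue density $q_w(\cdot\mid C_t,A_t,Y_t)$, neither depending on $t$. Laws in $\M_0$ satisfy the conditional stationarity assumptions of \cite[Section 4]{vdlm}. We prove coverage over $\M$, and our lower bound needs coverage only over $\M_0$.

\head{Target parameter}
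For known measurable weights with $|\beta_a|\le1$, let
\[
\bar\Psi_N=\frac1N\sum_{t=1}^N\sum_{a=0}^1\beta_a(C_t)\,E(Y_t\mid\F_{t-1},A_t=a).
\]
The average treatment effect has $\beta_a=2a-1$. For the mean under a treatment rule, $\beta_a(c)$ indicates that the rule assigns $a$ in context $c$. Given a working regression $Q:\mathcal C\times\{0,1\}\to[0,1]$, put
\[
D_Q(c,a,y)=\frac{\beta_a(c)}{g_a(c)}\{y-Q(c,a)\},\qquad
\Psi_N(Q)=\frac1N\sum_{t=1}^N\Big\{\sum_a\beta_a(C_t)Q(C_t,a)+D_{Q,t}\Big\},
\]
where $D_{Q,t}=D_Q(C_t,A_t,Y_t)$. Under every $P\in\M$,
\begin{equation}\label{mart}
N\{\Psi_N(Q)-\bar\Psi_N\}=\sum_{t=1}^N\{D_{Q,t}-E(D_{Q,t}\mid\F_{t-1})\}.
\end{equation}

\head{Regular time-series}
For $P_0\in\M_0$, let $Q_0$ be the true regression and $D^*=D_{Q_0}$ the efficient influence curve. We call $P_0$ \emph{regular} if:
\begin{enumerate}
\item it is stationary, with summable strong mixing coefficients;
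\item $\su^2=E_0(D^*)^2$ is positive.
\end{enumerate}
An estimator is \emph{efficient at $P_0$} if it equals $\Psi_N(Q_0)+o_{P_0}(N^{-1/2})$. This is the expansion of the TMLE in \cite{vdlm} when its regression is consistent.

\head{Honest intervals}
Fix $\alpha\in(0,1/2)$. Intervals are closed, possibly empty, and may depend on an independent random seed $U$. A sequence $I_N$ is \emph{honest} over a model if
\[
\liminf_N\ \inf_P P(\bar\Psi_N\in I_N)\ge1-\alpha,
\]
with the infimum taken over that model. It has \emph{length at most $\ell$ at $P_0$} if
\[
\sqrt N\,E_U|I_N|\le\ell+o_{P_0}(1),
\]
where $E_U$ averages over the seed only. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The Wald length is $2\su z_{\alpha/2}$.

\head{Lower variance}
Let $P_0$ be regular. Let $y_a(c,v)$ be the $v$-quantile of $q_{0,y}(\cdot\mid c,a)$ if $\beta_a(c)\ge0$, and its $(1-v)$-quantile otherwise. Then $\chi_a(c,v)=D^*(c,a,y_a(c,v))$ is nondecreasing in $v\in(0,1)$ and has integral zero. It is the quantile function of $D^*$ in context $c$ and arm $a$. Define
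\begin{equation}\label{lower}
\sd^2=E_0\Big[g_0(C)g_1(C)\int_0^1\{\chi_1(C,v)-\chi_0(C,v)\}^2dv\Big],\qquad r=\sd/\su .
\end{equation}
The integral is the squared quadratic Wasserstein distance between the laws of $D^*$ in the two arms. Put $\bar\chi=g_0\chi_0+g_1\chi_1$. Monotonicity gives $\int\chi_0\chi_1\,dv\ge0$, so
\[
\su^2-\sd^2=E_0\int_0^1\bar\chi^2\,dv\ge\delta\su^2 .
\]
Hence $r<1$ at every regular law.

\subsection{The limit problem}

For $r\in[0,1]$, let $\Lr_r$ be the set of laws of $M_1$, where $M$ is a continuous martingale on some filtered space, $M_0=0$, and
\[
r^2(t-s)\le\langle M\rangle_t-\langle M\rangle_s\le t-s,\qquad 0\le s\le t\le1.
\]
This set decreases in $r$, and it is convex because one may randomize at time zero. It is weakly compact: the pairs $(M,\langle M\rangle)$ are tight with bounded moments of all orders, so the martingale properties of $M$ and $M^2-\langle M\rangle$ pass to limits.

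If $r<r'$, put $\theta=(r'^2-r^2)/(1-r^2)$ and $M'=\sqrt{1-\theta}\,M+\sqrt\theta\,B$, with $B$ an independent Brownian motion. Then
\begin{equation}\label{near}
\mathrm{law}(M_1')\in\Lr_{r'},\qquad E(M_1'-M_1)^2\le2\theta .
\end{equation}
The upper expectation over $\Lr_r$ is the $G$-normal distribution \cite{peng,dns}. Its tail is known \cite{pz}:
\begin{equation}\label{tail}
\sup_{\nu\in\Lr_r}\nu(u,\infty)=\frac2{1+r}\,\bar\Phi(u),\qquad u>0.
\end{equation}
For $r=0$ this is the reflection principle. We use (\ref{tail}) only to evaluate constants.

Given $K\ge1$ and measurable $\pi_1,\dots,\pi_K:\R\to[0,1]$, start at $x_0=0$. At step $k$, add a centered normal variable whose variance is $1/K$ with probability $\pi_k(x_{k-1})$, and $r^2/K$ otherwise. The law of $x_K$ belongs to $\Lr_r$. We call it a \emph{switching law}, and a \emph{continuous} switching law if every $\pi_k$ is continuous.

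\begin{lemma}[Tracking a random clock]\label{track}
Let $B$ be a Brownian motion in a filtration $(\G_u)$, with finite stopping times $0=T_0\le\dots\le T_K$. Let $b,\epsilon\ge0$. There is a stopping time $S\le b^2$ such that $B_S$ is distributed as $b$ times a variable with a switching law, and $|S-T_K|\le b^2/K+K\epsilon$ on the event
\[
r^2b^2/K-\epsilon\le T_k-T_{k-1}\le b^2/K+\epsilon\quad\text{for all }k.
\]
Moreover, the continuous switching laws are weakly dense in $\Lr_r$.
\end{lemma}

\begin{proof}
Put $S_0=0$. Let $S_k-S_{k-1}$ be $r^2b^2/K$ if $T_{k-1}\le S_{k-1}$, and $b^2/K$ otherwise. This choice is $\G_{S_{k-1}}$-measurable. Thus $S_k$ is a stopping time, and $B_{S_k}-B_{S_{k-1}}$ is conditionally normal with the chosen variance. For $b>0$, let $\pi_k(x)$ be the conditional probability of the second choice given $B_{S_{k-1}}=bx$. By induction, $B_{S_k}$ has the law of $bx_k$; this is trivial for $b=0$. On the stated event, each choice moves $S_k-T_k$ in the direction of zero, up to $\epsilon$, so that
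\[
|S_k-T_k|\le\max\{|S_{k-1}-T_{k-1}|,\ b^2/K\}+\epsilon .
\]
Take $S=S_K$.

For density, write $M_t=B_{\langle M\rangle_t}$ by the Dambis--Dubins--Schwarz theorem. Apply the first part with $T_k=\langle M\rangle_{k/K}$, $b=1$ and $\epsilon=0$. It gives $E(B_S-M_1)^2=E|S-T_K|\le1/K$. Replacing each $\pi_k$ by a continuous $\pi_k'$ changes the switching law by at most $\sum_kE|\pi_k-\pi_k'|(x_{k-1})$ in total variation, which can be made arbitrarily small.
\end{proof}

Call a random interval $J$ \emph{$r$-valid} if $E\,\nu(J)\ge1-\alpha$ for every $\nu\in\Lr_r$. The constant that will replace $z_{\alpha/2}$ is
\begin{equation}\label{lambda}
\lambda(\alpha,r)=\tfrac12\inf\{E|J|:\ J\text{ is $r$-valid}\}.
\end{equation}

\begin{lemma}[Properties of the limit problem]\label{game}
The infimum in (\ref{lambda}) is attained, and $\lambda(\alpha,\cdot)$ is continuous on $[0,1)$. If $\sup\{E\,\nu(J):E|J|\le\ell\}\ge1-\alpha$ for every continuous switching law $\nu$, then $\ell\ge2\lambda(\alpha,r)$.
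\end{lemma}

\begin{proof}
Represent $[u,v]\cap\R$ by $(u,v)\in[-\infty,\infty]^2$. The laws of $J$ then form a compact convex set on which $E|J|$ is lower semicontinuous. The set $\{(x,u,v):u\le x\le v\}$ is closed, so $E\,\nu(J)$ is jointly upper semicontinuous in $\nu$ and the law of $J$. This gives attainment.

The maximum of $E\,\nu(J)$ subject to $E|J|\le\ell$ is therefore upper semicontinuous in $\nu$. Under the last hypothesis, Lemma \ref{track} makes it at least $1-\alpha$ on all of $\Lr_r$. Since $E\,\nu(J)$ is affine in each argument, Fan's minimax theorem \cite{fan} gives a single $r$-valid $J$ with $E|J|\le\ell$.

Finally, $\lambda$ is nonincreasing in $r$. Let $J$ be $r'$-valid, with $r<r'$ and $\theta$ in (\ref{near}) small. Enlarge $J$ by $\theta^{1/3}$ on each side. By Chebyshev's inequality, its error over $\Lr_r$ is then at most $\alpha+2\theta^{1/3}$. With probability $4\theta^{1/3}/\alpha$, replace it by $[-\sqrt{2/\alpha},\sqrt{2/\alpha}]$, whose error is at most $\alpha/2$. The result is $r$-valid, so $\lambda(\alpha,r)\le\lambda(\alpha,r')+O(\theta^{1/3})$.
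\end{proof}

\section{An honest confidence interval}\label{s3}

\subsection{Defining the interval}

\head{Observable bounds on the conditional variance}
For a working regression $Q$ and a continuous $f:\mathcal C\times[0,1]\to\R$, define
\begin{align*}
\rho_Q(c,y_0,y_1)&=g_0(c)g_1(c)\{D_Q(c,1,y_1)-D_Q(c,0,y_0)\}^2,\\
f^Q(c,y_0)&=\min_{y_1\in[0,1]}\{\rho_Q(c,y_0,y_1)-f(c,y_1)\},\\
L_{Q,f}(c,a,y)&=\frac{a}{g_1(c)}f(c,y)+\frac{1-a}{g_0(c)}f^Q(c,y).
\end{align*}
Under every $P\in\M$,
\begin{equation}\label{cert}
E\{L_{Q,f}(C_t,A_t,Y_t)\mid\F_{t-1}\}\le\mathrm{Var}(D_{Q,t}\mid\F_{t-1})\le E(D_{Q,t}^2\mid\F_{t-1}).
\end{equation}
To see the first inequality, let $\mu_a$ and $w_a$ be the mean and variance of $D_{Q,t}$ given $\F_{t-1}$ and $A_t=a$. Integrate $f(c,y_1)+f^Q(c,y_0)\le\rho_Q(c,y_0,y_1)$ over independent outcomes from the two arms. This bounds the left side of (\ref{cert}) by $g_0g_1\{w_0+w_1+(\mu_1-\mu_0)^2\}$. The middle term equals $g_0w_0+g_1w_1+g_0g_1(\mu_1-\mu_0)^2$, which is at least as large.

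\head{Initial estimators}
Let $n=\lceil N^{1/3}\rceil$ and, in this section, $K=\lceil\log N\rceil$. Fix a sequence $Q^{(j)}$ that is uniformly dense in the continuous working regressions. Fix also a uniformly dense sequence $f^{(j)}$ of continuous functions, with $f^{(1)}=0$ and $\|f^{(j)}\|_\infty\le j$.

Let $Q_n$ minimize the average of $D_Q^2$ over $1\le t\le n$ among $Q^{(1)},\dots,Q^{(K)}$, and call the minimum $\su_n^2$. Let $f_n$ maximize the corresponding average of $L_{Q_n,f}$ among $f^{(1)},\dots,f^{(K)}$. This maximum is nonnegative. Let $\sd_n^2$ be the smaller of it and $\su_n^2$. Put
\[
r_n=\sd_n/\su_n\quad(\text{with }0/0=0),\qquad \hat\psi_N=\Psi_N(Q_n).
\]

\head{Diagnostic}
Divide $\{n+1,\dots,N\}$ into $K$ consecutive blocks whose lengths differ by at most one. Let $E_N$ be the event that in every block the average of $D_{Q_n}^2$ is at most $\su_n^2+1/K$ and the average of $L_{Q_n,f_n}$ is at least $\sd_n^2-1/K$.

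\head{The interval}
Round $r_n$ down to a multiple $r_n'$ of $1/K$. Use the seed to draw an optimal $r_n'$-valid interval $J$. On $E_N$, report
\[
I_N=\big\{\psi:\ \mathrm{dist}\big(\sqrt N(\hat\psi_N-\psi),\ \su_nJ\big)\le K^{-1/3}\big\}.
\]
Otherwise report $\hat\psi_N\pm K/\sqrt N$.

\subsection{Analysis of the interval}

\begin{lemma}[Approximation under randomization alone]\label{couple}
Under each $P\in\M$, the data can be realized jointly with a variable $X$ whose conditional law given $\F_n$ lies in $\Lr_{r_n}$, in such a way that
\[
\sup_{P\in\M}P\big(E_N,\ |\sqrt N(\hat\psi_N-\bar\Psi_N)-\su_nX|>K^{-1/3}\big)\to0 .
\]
\end{lemma}

\begin{proof}
Condition on $\F_n$. All constants below depend only on $\delta$. Write $D_t=D_{Q_n,t}$ and $v_t=\mathrm{Var}(D_t\mid\F_{t-1})$. The first $n$ time points contribute $O(n/\sqrt N)$ to the scaled error. By (\ref{mart}), each later one contributes $N^{-1/2}\{D_t-E(D_t\mid\F_{t-1})\}$.

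Embed these increments successively in a Brownian motion $B$, using Skorokhod's randomized exit times \cite[Appendix I]{hh}. After each exit, draw $O_t$ from its conditional law given the past and the increment. The auxiliary uniform variables may be placed in the initial $\sigma$-field of the Brownian filtration, so the exit times are stopping times. Given the preceding steps, the duration of step $t$ has mean $v_t/N$ and second moment $O(N^{-2})$. Let $T_k$ be the total duration of the first $k$ blocks.

In each block, compare three sums with the sums of their conditional means: those of the durations, of $D_t^2/N$, and of $L_{Q_n,f_n}/N$. Since $|L_{Q_n,f_n}|=O(K)$, each difference has second moment $O(K^2/N)$. Thus all the differences are at most $1/(3K^2)$ in absolute value, outside an event of probability $O(K^7/N)$. Each block has length $(N/K)\{1+O(N^{-2/3})\}$. Outside that event, $E_N$ and (\ref{cert}) therefore imply, for large $N$,
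\[
\sd_n^2/K-2/K^2\le T_k-T_{k-1}\le\su_n^2/K+2/K^2\quad\text{for all }k.
\]
Lemma \ref{track} gives $S\le\delta^{-2}$ with $B_S=\su_nX$, and $|S-T_K|=O(1/K)$ whenever these inequalities hold. The modulus of continuity of $B$ on a bounded interval, at lag $O(1/K)$, is $O_P(\sqrt{\log K/K})=o_P(K^{-1/3})$.
\end{proof}

\begin{lemma}[Consistency at regular laws]\label{cons}
Under a regular $P_0$, we have $P_0(E_N)\to1$ and $(\su_n,r_n)\to(\su,r)$ in probability, and $\hat\psi_N$ is efficient.
\end{lemma}

\begin{proof}
The candidate functions give $O(K^3)$ initial and block averages. By the mixing condition, each has variance $O(K^2/n)$. With probability $1-O(K^7/n)$, all are within $1/(2K)$ of their stationary means, and then $E_N$ holds.

For fixed $Q$ we have $E_0D_Q^2=\su^2+\|D_Q-D^*\|^2$, with the norm of $L^2(P_0)$. Continuous functions are dense in $L^2$. Hence $\|D_{Q_n}-D^*\|\to0$ and $\su_n\to\su$ in probability. Up to $O(n/\sqrt N)$, the variable $\sqrt N\{\hat\psi_N-\Psi_N(Q_0)\}$ is a martingale with predictable variation at most $N^{-1}\sum_{t>n}E_0\{(D_{Q_n,t}-D^*_t)^2\mid\F_{t-1}\}$. The same bound over the $K$ candidates shows that this is $\|D_{Q_n}-D^*\|^2+o_P(1)$. Efficiency follows.

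The difference $D_Q-D^*$ does not depend on $y$. Hence, uniformly in $f$,
\[
|E_0L_{Q,f}-E_0L_{Q_0,f}|\le E_0\max_{y_0,y_1}|\rho_Q-\rho_{Q_0}|=O(\|D_Q-D^*\|).
\]
It remains to show that $\sup_jE_0L_{Q_0,f^{(j)}}=\sd^2$. Fix $c$. The quantile coupling minimizes the mean of $\rho_{Q_0}(c,\cdot,\cdot)$ over couplings of the two outcome laws, and its cost is the expression in brackets in (\ref{lower}). By Kantorovich duality, that cost is the supremum of $E_0(L_{Q_0,f}\mid C=c)$ over continuous $f(c,\cdot)$.

For each $c$, choose the first nearly optimal member of a countable dense subset of $C[0,1]$. Keep finitely many of these functions, and use zero on the remaining contexts, which have small probability. Then approximate the indicators of the finitely many sets of contexts by continuous functions in $L^1(P_0)$. This suffices because $|E_0L_{Q_0,f}-E_0L_{Q_0,f'}|\le2E_0\max_y|f-f'|(C,y)$.
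\end{proof}

\begin{theorem}[Coverage and length]\label{upper}
The interval $I_N$ is honest over $\M$. At every regular $P_0$ it has length at most $2\su\lambda(\alpha,r)$.
\end{theorem}

\begin{proof}
The second moment of $\sqrt N(\hat\psi_N-\bar\Psi_N)$ is bounded uniformly over $\M$. Thus a miss outside $E_N$ has probability $O(K^{-2})$. By Lemma \ref{couple}, a miss on $E_N$ has probability at most $P(X\notin J)+o(1)$, uniformly. Given $\F_n$, the interval $J$ is independent of $X$, and the law of $X$ lies in $\Lr_{r_n}\subset\Lr_{r_n'}$. Hence $P(X\notin J)\le\alpha$.

On $E_N$ we have $\sqrt NE_U|I_N|\le2\su_n\lambda(\alpha,r_n')+2K^{-1/3}$. Lemmas \ref{game} and \ref{cons} complete the proof.
\end{proof}

The coverage argument applies to any $r_n'$-valid $J$, including the explicit choices of Section \ref{s5}.

\section{Undetectable departures from variance stabilization}\label{s4}

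Throughout this section $P_0$ is regular. We exploit the fact that the randomness in $Y_t$ can be generated either before or after the treatment. The observed law is the same in both cases. In the first case, however, this randomness belongs to the context, and it moves the target.

\subsection{Defining the least favorable time-series}

\head{Latent states}
Consider a process with an additional state $H_t$ in a finite set. Initially $C_1$ has its law under $P_0$ and is independent of $H_1$. At time $t$, draw $A_t$ according to $g$, draw $(Y_t,H_{t+1})$ from a kernel depending on $(C_t,H_t,A_t)$, and draw $W_t$ from $q_{0,w}(\cdot\mid C_t,A_t,Y_t)$. Its latent target is
\[
\Psi_N^H=\frac1N\sum_{t=1}^N\sum_a\beta_a(C_t)E(Y_t\mid C_t,H_t,A_t=a).
\]

\begin{lemma}[Storing the state in the context]\label{hide}
For every such process, every $N$ and every $\epsilon>0$, there is a finitely supported prior on $\M_0$ under which the joint law of the data and $\bar\Psi_N$ is within $\epsilon$, in total variation, of the joint law of the data and $\Psi_N^H$.
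\end{lemma}

\begin{proof}
Identify the states with the integers modulo some $L$. Partition $[0,1]^d$ into congruent dyadic cubes, and divide cube $i$ into $L$ slabs of equal volume, labeled $(i,0),\dots,(i,L-1)$. Give each cube a key $\xi_i$, an integer modulo $L$.

Define $P_\xi$ as follows. If $W_{t-1}$ lies in slab $(i,l)$, set $H_t=l-\xi_i$. Draw $A_t$ and $(Y_t,H_{t+1})$ as in the latent process. Choose a cube $i'$ with its probability under $q_{0,w}(\cdot\mid C_t,A_t,Y_t)$, and draw $W_t$ uniformly from slab $(i',H_{t+1}+\xi_{i'})$. Encode $H_1$ in $W_0$ in the same way, using the conditional density of $W_0$ given the other coordinates of $C_1$; this density exists by stationarity. Then $P_\xi\in\M_0$. Since $H_t$ is a function of $C_t$, the target $\bar\Psi_N$ under $P_\xi$ is given by the formula for $\Psi_N^H$.

Let the keys be independent and uniform. Until a cube is visited twice, the resulting mixture can be coupled with the process that uses a fresh key at every step. That process is the latent process with each covariate density replaced by its averages over the cubes. These averages converge in $L^1$ as the mesh tends to zero. By dominated convergence over the $N+1$ steps, the fresh-key process converges in total variation to the latent process. In the latter, $W_0,\dots,W_N$ are almost surely distinct. The probability of a repeated cube therefore tends to zero as well.
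\end{proof}

\head{Local fluctuations}
Fix a continuous switching law $\nu$, with $K$ steps and functions $\pi_k$. From now on $K$ does not depend on $N$. Let $\mathcal T_k=\{t:(k-1)N/K<t\le kN/K\}$. Define the bounded score
\[
s(c,a,v)=(s^{(1)},s^{(2)})^\top=\su^{-1}\big(\chi_a(c,v),\ \chi_a(c,v)-\bar\chi(c,v)\big)^\top .
\]
Both components have integral zero in $v$.

For $h=(h_1,\dots,h_K)\in\R^{2K}$ and large $N$, define a law $P_{N,h}$ for the data augmented by ranks $V_t\in(0,1)$. For $t\in\mathcal T_k$, given the past and $A_t$, the rank has density
\begin{equation}\label{tilt}
1+N^{-1/2}h_k^\top s(C_t,A_t,\cdot),
\end{equation}
and $Y_t=y_{A_t}(C_t,V_t)$. All other factors are those of $P_0$. At $h=0$ the observed data have law $P_0$.

Write $s_t=s(C_t,A_t,V_t)$, and let $\Delta_N\in\R^{2K}$ collect the sums $N^{-1/2}\sum_{t\in\mathcal T_k}s_t$. Put $\Sigma(c)=\sum_ag_a(c)\int ss^\top(c,a,v)\,dv$. Let $\Gamma$ be block diagonal with $K$ blocks equal to $E_0\Sigma(C)/K$. Each block has diagonal $(1/K,r^2/K)$. The ergodic theorem, the martingale central limit theorem and a Taylor expansion give, under $P_{N,0}$,
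\begin{equation}\label{lan}
\Delta_N\Rightarrow N(0,\Gamma),\qquad
\log\frac{dP_{N,h}}{dP_{N,0}}=h^\top\Delta_N-\tfrac12h^\top\Gamma h+o_P(1).
\end{equation}
In particular, $P_{N,h}$ is contiguous to $P_{N,0}$.

\head{Early and late generation of the outcome}
We realize $P_{N,h}$ as a latent process with two modes. In the \emph{late} mode, $V_t$ is drawn from (\ref{tilt}) after the treatment. In the \emph{early} mode, an independent mark is first stored in $H_t$. Put $\eta=N^{-1/4}$.
\begin{itemize}
\item With probability $1-\eta$, the mark is a uniformly chosen interval $((i-1)/N,i/N)$, $1\le i\le N$. The rank $V_t$ is then uniform on that interval, whatever the treatment.
\item With probability $\eta$, the mark is a flag. The rank then has density $1+\eta^{-1}N^{-1/2}h_k^\top s(C_t,A_t,\cdot)$.
\end{itemize}
Averaging over the mark gives (\ref{tilt}) again.

The mode is constant within each block, and it is chosen as follows. For $t\in\mathcal T_k$ put $\tilde s_t=s_t-N^{-1/2}\Sigma(C_t)h_k$. A counter starts at zero. It adds $N^{-1/2}\tilde s_t^{(1)}$ in the late mode and $N^{-1/2}\tilde s_t^{(2)}$ in the early mode, each term being rounded to a multiple of $N^{-2}$. Let $\omega_1,\dots,\omega_K$ be independent uniform variables. Block $k$ is late if $\omega_k\le\pi_k(x)$, where $x$ is the value of the counter at the start of the block. The state $H_t$ consists of the time, the mode, the mark and the counter. It takes finitely many values.

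For $z\in\R^{2K}$, define $G(z,\omega)=x_K$ by $x_0=0$ and
\[
x_k=x_{k-1}+z_k^{(1)}1\{\omega_k\le\pi_k(x_{k-1})\}+z_k^{(2)}1\{\omega_k>\pi_k(x_{k-1})\}.
\]
For every $z$, the map $G$ is continuous at $(z,\omega)$ for almost every $\omega$. If $Z\sim N(0,\Gamma)$ is independent of $\omega$, then $G(Z,\omega)$ has law $\nu$.

\subsection{Analysis of the least favorable time-series}

\begin{lemma}[Error under switching]\label{switch}
In this latent process, the augmented data have law $P_{N,h}$ and are independent of $\omega$. Moreover,
\[
X_N:=\sqrt N\{\Psi_N(Q_0)-\Psi_N^H\}/\su=G(\Delta_N-\Gamma h+o_P(1),\ \omega)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\G_t$ be generated by $\omega$ and by the augmented data and marks of times up to $t$. The mode at time $t$ is $\G_{t-1}$-measurable. In both modes, the law of $(A_t,V_t,W_t)$ given $\G_{t-1}$ is the one prescribed by $P_{N,h}$. This proves the first claim, and shows that $E(\tilde s_t\mid\G_{t-1})=0$.

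As in (\ref{mart}), $X_N=N^{-1/2}\sum_te_t$, where $e_t=s_t^{(1)}-E(s_t^{(1)}\mid C_t,H_t)$. These terms also satisfy $E(e_t\mid\G_{t-1})=0$. In the late mode, $e_t=\tilde s_t^{(1)}$. In the early mode without a flag,
\[
e_t-s_t^{(2)}=\{\bar\chi(C_t,V_t)-\bar\chi_N(C_t,V_t)\}/\su,
\]
where $\bar\chi_N(c,\cdot)$ averages $\bar\chi(c,\cdot)$ over the $N$ intervals. Since $\bar\chi(c,\cdot)$ is monotone and bounded, $\int(\bar\chi-\bar\chi_N)^2dv=O(1/N)$ uniformly in $c$. A flag has probability $\eta$, and all the variables are bounded. In the early mode, $e_t-\tilde s_t^{(2)}$ is thus a martingale difference with conditional second moment $O(\eta)$. It follows that $X_N$ equals the final value of the counter plus $o_P(1)$.

That value is $G$ applied to the block sums of the rounded terms $N^{-1/2}\tilde s_t$. By the ergodic theorem and contiguity, these sums equal $\Delta_N-\Gamma h+o_P(1)$.
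\end{proof}

Call a sequence of finitely supported priors on $\M$ \emph{undetectable} if the resulting law of the observed data approaches that under $P_0$ in total variation. No test of $P_0$ has average power against such priors that asymptotically exceeds its size.

\begin{theorem}[The undetectable limit laws]\label{laws}
Let $P_0$ be regular and let $\psi_N$ be efficient at $P_0$. The weak limit points of $\sqrt N(\psi_N-\bar\Psi_N)/\su$ under undetectable priors are exactly the members of $\Lr_r$. Each of them is the limit under some undetectable sequence of priors on $\M_0$.
\end{theorem}

\begin{proof}
Convergence in probability of functions of the data transfers from $P_0$ to undetectable priors. We may therefore replace $\psi_N$ by $\Psi_N(Q_0)$ or by $\hat\psi_N$.

Lemma \ref{switch} with $h=0$, followed by Lemma \ref{hide} with $\epsilon=1/N$, produces every continuous switching law. Lemma \ref{track} and a diagonal argument produce all of $\Lr_r$.

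Conversely, the conclusions of Lemma \ref{cons} hold under any undetectable priors. The uniform bound in Lemma \ref{couple} then shows that the standardized error is $X+o_P(1)$. Given the sampled law and $\F_n$, the law of $X$ lies in $\Lr_{r_n}$, and $r_n\to r$ in probability. Since these sets are closed and convex, every limit point lies in $\Lr_{(r-\epsilon)_+}$ for each $\epsilon>0$. By (\ref{near}) and closedness, it lies in $\Lr_r$.
\end{proof}

\begin{corollary}[Coverage of Wald intervals]\label{wald}
Suppose also that $\sigma_N\to\su$ in $P_0$-probability. The worst limiting error of the lower confidence bound $\psi_N-z_\alpha\sigma_N/\sqrt N$ over undetectable priors is $2\alpha/(1+r)$. If $r=0$ and $u>0$, the worst limiting error of $\psi_N\pm u\sigma_N/\sqrt N$ is
\[
P\big(\max_{t\le1}|B_t|\ge u\big)=4\sum_{j\ge0}(-1)^j\,\bar\Phi\big((2j+1)u\big).
\]
\end{corollary}

\begin{proof}
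Apply Theorem \ref{laws}, the portmanteau theorem and (\ref{tail}), noting that the stated expressions are continuous in the threshold. The set $\Lr_0$ consists of the laws of $B_T$ for stopping times $T\le1$. The two-sided error is therefore approached by stopping just outside $[-u,u]$.
\end{proof}

For $r=0$, the two-sided error exceeds $0.05$ whenever $u\le2.241$. This remains true if the interval is reported only after diagnostics that $P_0$ passes with probability tending to one. The next theorem covers intervals of every form.

\begin{theorem}[Optimality]\label{opt}
Let $I_N$ be any sequence of intervals that is honest over $\M_0$. If it has length at most $\ell$ at a regular $P_0$, then $\ell\ge2\su\lambda(\alpha,r)$. Hence the interval of Section \ref{s3} has the smallest possible length at every regular law simultaneously.
\end{theorem}

\begin{proof}
Fix a continuous switching law $\nu$. Put $J_N=\sqrt N\{\Psi_N(Q_0)-I_N\}/\su$, represented by its endpoints in $[-\infty,\infty]^2$. Along a subsequence, $(J_N,\Delta_N)$ converges in law under $P_{N,0}$ to a pair $(J,\Delta)$. By (\ref{lan}) and Le Cam's third lemma \cite[Theorem 6.6]{vdv}, it converges along the same subsequence under every $P_{N,h}$. In the limit, $\Delta\sim N(\Gamma h,\Gamma)$, and the conditional law of $J$ given $\Delta$ does not depend on $h$.

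By contiguity, $E_U|J_N|\le\ell/\su+o_P(1)$ under $P_{N,h}$. Thus $\limsup E\min(|J_N|,b)\le\ell/\su$ for every $b>0$. Lower semicontinuity and monotone convergence give
\begin{equation}\label{len}
E_h|J|\le\ell/\su .
\end{equation}
Honesty and Lemma \ref{hide} imply $\liminf P(X_N\in J_N)\ge1-\alpha$ in the latent process. The coverage event is closed. Lemma \ref{switch} and the portmanteau theorem therefore give
\begin{equation}\label{cov}
P_h\{G(\Delta-\Gamma h,\omega)\in J\}\ge1-\alpha,
\end{equation}
with $\omega$ independent of $(J,\Delta)$.

Average (\ref{len}) and (\ref{cov}) over $h\sim N(0,\kappa\Gamma^+)$, where $\Gamma^+$ is the pseudoinverse. Put $Z=\Delta-\Gamma h$. The vectors $Z$ and $\Delta/\sqrt{1+\kappa}$ are jointly Gaussian on the range of $\Gamma$. Each has covariance $\Gamma$, and their cross-covariance is $\Gamma/\sqrt{1+\kappa}$. As $\kappa\to\infty$, their joint law approaches the product of its marginals in total variation. The same holds for $(Z,J)$, since $J$ is generated from $\Delta$ alone. Thus the marginal law of $J$ satisfies $E|J|\le\ell/\su$ and $E\,\nu(J)\ge1-\alpha-o(1)$. As $\nu$ was arbitrary, Lemma \ref{game} gives the result.
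\end{proof}

\section{Critical values for common causal effects}\label{s5}

\subsection{Explicit bounds}

\begin{theorem}[The optimal critical value]\label{const}
For every $r\in[0,1)$,
\[
z_{\alpha/2}<\lambda(\alpha,r)\le\min\big\{z_{(1+r)\alpha/4},\ \phi(z_\alpha)/\alpha\big\}.
\]
The interval $[-R,R]$, with $R$ uniform on $[z_\alpha,\ 2\phi(z_\alpha)/\alpha-z_\alpha]$, is $r$-valid for every $r$. Furthermore,
\[
2.02\le\lambda(0.05,0)\le2.063 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The first follows from (\ref{tail}) and symmetry. For the second, write $M_1=B_T$ with a stopping time $T\le1$, and let $w=2\{\phi(z_\alpha)/\alpha-z_\alpha\}$ be the length of the range of $R$. Optional sampling for a convex function of $B$ gives
\[
P(|M_1|>R)\le\frac{E(|M_1|-z_\alpha)_+}{w}\le\frac{E(|B_1|-z_\alpha)_+}{w}=\alpha .
\]
Also $ER=\phi(z_\alpha)/\alpha$, which is $2.0627\ldots$ at $\alpha=0.05$.

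\emph{Strict lower bound.} Put $z=z_{\alpha/2}$. The only closed interval that maximizes $\int_J\{\phi(x)-\phi(z)\}dx$ is $[-z,z]$. Since $N(0,1)\in\Lr_r$, an $r$-valid interval with $E|J|\le2z$ must equal $[-z,z]$ almost surely. Now take $\epsilon=\min(z^2,1/2)$. Run a Brownian motion, and reduce its volatility to $r$ on $[1-\epsilon,1]$ if $B_{1-\epsilon}\ge2z$. At any point $x$ with $|x|\ge z$, the $N(0,v)$ density is strictly increasing in $v\in(0,z^2]$. The reduction therefore strictly lowers the probability of ending in $[-z,z]$, and this interval is not $r$-valid. Since the infimum (\ref{lambda}) is attained, $\lambda(\alpha,r)>z$.

\emph{Numerical lower bound.} Let $\tau$ be the first time that $B_t=4-2t$, and put $F(u)=P(B_{\tau\wedge1}>u)$. The reflection formula for a linear boundary gives
\[
F(u)=\begin{cases}
\bar\Phi(u)+e^{16}\bar\Phi(8-u),&0\le u\le2,\\
\bar\Phi(u/\sqrt t)+e^{16}\bar\Phi((8-u)/\sqrt t),\quad t=(4-u)/2,&2\le u<4,
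\end{cases}
\]
and $F(u)=0$ for $u\ge4$. This function is convex on $[0,2]$. It is convex on $[2,\infty)$ as well, because the density $4t^{-3/2}\phi((4-2t)/\sqrt t)$ of $\tau$ increases on $(0,1]$. For $p(u)=F(u)+0.06u$, direct evaluation gives
\begin{align*}
p(1.8)&>0.14643,& -0.0031&<p'(1.8)<0<p'(1.85),\\
p(2.2)&>0.14651,& -0.0036&<p'(2.2)<0<p'(2.25).
\end{align*}
The two convex pieces thus have their minima in $[1.8,1.85]$ and $[2.2,2.25]$. The tangent lines at $1.8$ and $2.2$ show that $p>0.14627$ on $[0,\infty)$.

Let $\nu\in\Lr_0$ be the law at time one of $B$ stopped when $|B_t|=4-2t$. A path counted in $F(u)$ but not in $\nu(u,\infty)$ must reach $-2$ and then $u$. For $u\ge0$ this has probability at most $2\bar\Phi(4)<0.00007$. Hence $\nu(u,\infty)+0.06u\ge0.1462$. By symmetry,
\[
1-\nu(J)+0.06|J|\ge0.2924
\]
for every interval $J$ containing zero. This also holds for every other interval, since then $\nu(J)\le1/2$. Taking expectations for a $0$-valid $J$ gives $E|J|\ge0.2424/0.06=4.04$.
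\end{proof}

At the $95\%$ level one may thus draw the critical value uniformly from $[1.645,2.481]$, whatever the value of $r$. Randomization helps because the least favorable time-series for a fixed interval stops its error just outside the endpoints. It cannot do so when the endpoints have not yet been drawn.

\subsection{Examples}

\head{Average treatment effect}
Let $g_1=1/2$. Suppose that in each context the residuals in the two arms have the same symmetric law. Then $D^*$ has the same law in both arms, and $r=0$. The coverage of the $95\%$ Wald interval can fall undetectably to $90\%$. A fixed critical value repairs this at the cost of $14\%$ in length. By Theorems \ref{upper}, \ref{opt} and \ref{const}, the unavoidable cost is between $3\%$ and $5.3\%$.

\head{Mean under a treatment rule}
Suppose that the design follows a fixed rule with constant probability $\gamma\in(0,1)$. The influence curve vanishes in the other arm, so (\ref{lower}) gives $r=\sqrt{1-\gamma}$ for every regular law. A nominal one-sided error of $2.5\%$ can become $2.93\%$ at $\gamma=0.5$, and $3.80\%$ at $\gamma=0.9$. Thus the more closely the design follows the rule being evaluated, the more its Wald interval depends on variance stabilization.

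\section{Discussion}\label{s6}

Averages of context-specific effects admit asymptotically valid inference under randomization alone, which was the aim of \cite{vdlm}. The length of the best interval is determined by two variances. One is the variance of the efficient influence curve. The other is the least variance that remains when all the randomness of the outcome is moved into the context. The data can certify that the conditional variance, averaged over blocks of time, stays between these two values. They cannot reveal how it moves between them. The resulting increase in length is paid at every regular time-series, including an i.i.d.\ one.

Our results leave the theorems of \cite{vdlm} under their stated conditions untouched. They show that variance stabilization is an untestable assumption, and they quantify what it buys. The least favorable laws are rough in the covariate, and they remember their past over a period comparable to $N$. An analyst who knows a bound on the mixing time can exclude them.

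Several questions remain. The constant $\lambda(\alpha,r)$ is characterized exactly by (\ref{lambda}), but we have no closed form for it. Our guarantees are asymptotic, and the tuning sequences of Section \ref{s3} were chosen to simplify the proofs. Finally, we have treated single time-point interventions under a fixed randomization mechanism. Multiple time-point interventions would require couplings of entire potential covariate histories in place of (\ref{lower}).

\end{document}
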